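# Fractional Covers and Tight Risk Bounds for Multi-Class Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Rademacher complexity of a multi-class margin class as a function of the subset of classes over which the margin is taken, and ask which set functions arise in this way. We prove that, up to an absolute constant, they are exactly the fractionally subadditive ones. The upper bound is an analogue of Shearer's entropy inequality. It holds on every sample, for real-valued scores, and has no logarithmic factors. It yields a risk bound in terms of overlapping subproblems that is tight for every family of subproblems. We also give a tight bound for classifiers that output $r$ labels, in which the contribution of the competing classes decays as $1/r$ rather than $1/\sqrt r$.

**Keywords:** statistical learning, multi-class classification, Rademacher complexity, fractional cover

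## 1 Introduction

Much of statistical learning theory estimates the complexity of a large model from that of its parts. For binary margin classifiers the contraction principle does this without loss. For multi-class classifiers the parts interact through a maximum, and it is less clear how their complexities combine.

Koltchinskii and Panchenko [7] gave a Rademacher risk bound that is quadratic in the number of classes $k$. Kuznetsov, Mohri and Syed [8] and Maximov and Reshetova [13] made it linear, and [13] shows that linear growth occurs. The argument of [13] adds the classes one at a time. For this purpose it introduces *partial margins*, taken with respect to a subset $A$ of the classes.

A multi-class problem therefore defines a set function $\rho(A)$, the Rademacher complexity of its partial margins. The linear bound compares the value of $\rho$ on the full set with its values on singletons. We ask for the whole picture: **which set functions can $\rho$ be?** In particular, if the complexities of some overlapping subproblems are known, what is the best risk bound for the full problem?

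**Contribution.** The main results are:

a) The inequality $\rho(B)\le 19\sum_A w_A\rho(A)$ for every fractional cover $w$ of $B$, and the resulting risk bound (Theorem 1). Rounding to an ordinary cover can lose a factor $\log k$. The proof rests on a new contraction inequality for weighted order statistics.

b) A risk bound for lists of labels, with optimal dependence on the list length (Theorem 2).

c) A converse to a): after scaling, every fractionally subadditive set function is realized to any accuracy (Theorem 3). Up to the constant, $\rho$ thus obeys no other constraint.

**Paper structure.** Section 2 proves the upper bounds and then the lower bounds. Section 3 compares them with earlier work, and Section 4 concludes.

## 2 Multi-class learning guarantees

Let $\mathcal X$ be a set of observations and $\mathcal Y$ a finite set of at least two labels. Let $z_i=(x_i,y_i)$, $1\le i\le n$, be an i.i.d. sample from $P$, with empirical measure $P_n$. Each label $j$ has a nonempty class $\mathcal F_j$ of scoring functions, and a classifier is an element $f=(f_j)$ of $\tilde{\mathcal F}=\prod_j\mathcal F_j$. To avoid technicalities we take the classes to be countable and uniformly bounded. The bound on the scores enters none of our estimates.

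For nonempty $A\subseteq\mathcal Y$, the partial margin of [13] is
$$
m_f^A(x,y)=\mathbb 1[y\in A]\,f_y(x)-v_f^A(x,y),\qquad v_f^A(x,y)=\max_{j\in A\setminus\{y\}}f_j(x),
$$
where $\max\emptyset=0$. The usual margin is $m_f=m_f^{\mathcal Y}$.

With independent uniform signs $\varepsilon_i$, write
$$
\widehat{\mathfrak R}_n(\mathcal H)=\mathbb E_\varepsilon\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\varepsilon_ih(z_i),\qquad \mathfrak R_n(\mathcal H)=\mathbb E\,\widehat{\mathfrak R}_n(\mathcal H).
$$
Let $\hat\rho(A)$ be the empirical complexity of $\{m_f^A:f\in\tilde{\mathcal F}\}$, and let $\hat o(A)$ be that of the true-class scores $\{\mathbb 1[y\in A]f_y(x):f\in\tilde{\mathcal F}\}$. Their expectations are $\rho_n(A)$ and $o_n(A)$. Since $\tilde{\mathcal F}$ is a product, $\hat o(A)=\sum_{j\in A}\hat o(\{j\})$.

Adding one constant to all scores leaves $m_f$ unchanged and shifts $m_f^A$ by a function that does not depend on $f$. No complexity changes, so in the proofs of the upper bounds we assume that all scores lie in $[0,L]$.

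A *fractional cover* of $B\subseteq\mathcal Y$ is a family of weights $w_A\ge0$, indexed by the nonempty sets $A\subseteq B$, such that $\sum_{A\ni j}w_A\ge1$ for all $j\in B$. A nonnegative set function $g$ is *fractionally subadditive* if $g(B)\le\sum_Aw_Ag(A)$ for every nonempty $B$ and every fractional cover of $B$. Monotonicity is not required.

**Theorem 1.** *For every sample, every nonempty $B\subseteq\mathcal Y$ and every fractional cover $w$ of $B$,*
$$
\hat\rho(B)\le(1+4\sqrt2\,\pi)\sum_Aw_A\,\hat\rho(A)\le19\sum_Aw_A\,\hat\rho(A).\tag{1}
$$
*Consequently, for every fractional cover $w$ of $\mathcal Y$ and all $\delta,t>0$,*
$$
\mathbb P\Big\{\exists f\in\tilde{\mathcal F}:\ P\{m_f\le0\}>P_n\{m_f\le\delta\}+\frac{38}{\delta}\sum_Aw_A\,\rho_n(A)+\frac t{\sqrt n}\Big\}\le e^{-2t^2}.
$$

The cover by singletons recovers the linear bound, up to the constant. We show later that the theorem is tight for every family of subsets.

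We use three published facts.

**(F1) Contraction** [14]. If $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ are $c$-Lipschitz, then replacing $h(z_i)$ by $\phi_i(h(z_i))$ multiplies $\widehat{\mathfrak R}_n(\mathcal H)$ by at most $c$.

**(F2) Vector contraction** [12, Corollary 4]. Let $\mathcal H$ be a class of $\mathbb R^N$-valued functions with coordinate classes $\mathcal H_l$. If $\Phi:\mathbb R^N\to\mathbb R$ is $c$-Lipschitz in the Euclidean norm, then, with independent signs $\varepsilon_{il}$,
$$
\widehat{\mathfrak R}_n(\Phi\circ\mathcal H)\le\frac{\sqrt2\,c}{n}\,\mathbb E\sup_{h\in\mathcal H}\sum_{i,l}\varepsilon_{il}h_l(z_i)\le\sqrt2\,c\sum_l\widehat{\mathfrak R}_n(\mathcal H_l).
$$

**(F3) Uniform deviations** [15, Theorem 3.1]. Let $\mathcal L$ be a class of $[0,1]$-valued functions. With probability at least $1-e^{-2t^2}$, all $\ell\in\mathcal L$ satisfy $P\ell\le P_n\ell+2\mathfrak R_n(\mathcal L)+t/\sqrt n$.

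A natural approach to (1) is to sample sets $A$ at rates $w_A$ and take the largest sampled $v_f^A$. This may miss the best competitor with constant probability. We instead combine all the sampled values, with oscillating weights that depend on their ranks, so that the bias cancels exactly. The first lemma bounds the cost of such weights.

Let $I$ be a finite set with weights $w_a\ge0$. For $u\in[0,L]^I$ and a function $\psi$, put
$$
N_u(\theta)=\sum_{a\in I}w_a\mathbb 1[u_a>\theta],\qquad T_\psi(u)=\int_0^L\psi(N_u(\theta))\,d\theta .
$$

**Lemma 1.** *Suppose that for some $b>0$ and some integrable $\nu:\mathbb R\to\mathbb C$,*
$$
\psi(\tau)=\operatorname{Re}\int_{\mathbb R}\big(1-e^{-(b+\mathrm i\omega)\tau}\big)\,\nu(\omega)\,d\omega\qquad(\tau\ge0),
$$
*and that $C_\psi=\sqrt2\int_{\mathbb R}\frac{b^2+\omega^2}{b}|\nu(\omega)|\,d\omega$ is finite. Then for any classes $\mathcal H_a$ of $[0,L]$-valued functions,*
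$$
\widehat{\mathfrak R}_n\Big(\Big\{z\mapsto T_\psi(h(z)):h\in\prod_a\mathcal H_a\Big\}\Big)\le C_\psi\sum_aw_a\,\widehat{\mathfrak R}_n(\mathcal H_a).
$$

*Proof.* Fix $\omega$ and set
$$
\lambda=\frac{b^2+\omega^2}{b},\qquad\zeta=1-\frac{b+\mathrm i\omega}{\lambda}.
$$
Then $|1-\zeta|^2=b/\lambda$ and $|\zeta|^2=1-b/\lambda$. With the convention $0^0=1$, this gives
$$
\sum_{q\ge1}|(1-\zeta)\zeta^{q-1}|^2=1.\tag{2}
$$
For a vector $v$ of any finite length, with sorted entries $v_{[1]}\ge v_{[2]}\ge\dots$, define
$$
\Phi_\omega(v)=\sum_q\operatorname{Re}\big[\nu(\omega)(1-\zeta)\zeta^{q-1}\big]\,v_{[q]} .
$$
The empty vector has value $0$. Sorting does not increase Euclidean distances, so (2) shows that $\Phi_\omega$ is $|\nu(\omega)|$-Lipschitz in every dimension.

If the entries of $v$ lie in $[0,L]$, then $v_{[q]}=\int_0^L\mathbb 1[v_{[q]}>\theta]\,d\theta$. Summing the geometric series gives
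$$
\Phi_\omega(v)=\int_0^L\operatorname{Re}\Big[\nu(\omega)\big(1-\zeta^{\#\{l\,:\,v_l>\theta\}}\big)\Big]\,d\theta.
$$

Let $\xi_a$, $a\in I$, be independent Poisson variables with means $\lambda w_a$. Let $u^\xi$ be the vector that lists each $u_a$ exactly $\xi_a$ times. The number of its entries above $\theta$ is Poisson with mean $\lambda N_u(\theta)$. A Poisson variable $Q$ with mean $\mu$ satisfies $\mathbb E\zeta^Q=e^{-\mu(1-\zeta)}$, so
$$
\mathbb E_\xi\Phi_\omega(u^\xi)=\int_0^L\operatorname{Re}\Big[\nu(\omega)\big(1-e^{-(b+\mathrm i\omega)N_u(\theta)}\big)\Big]\,d\theta .
$$
The integrands above are bounded by $2|\nu(\omega)|$. By Fubini's theorem,
$$
T_\psi(u)=\int_{\mathbb R}\mathbb E_\xi\Phi_\omega(u^\xi)\,d\omega.\tag{3}
$$

For fixed $\omega$ and $\xi$, (F2) bounds the complexity of the class $\{z\mapsto\Phi_\omega(h(z)^\xi)\}$ by $\sqrt2\,|\nu(\omega)|\sum_a\xi_a\widehat{\mathfrak R}_n(\mathcal H_a)$. Substitute (3) into the definition of $\widehat{\mathfrak R}_n$ and move the supremum inside the integral and the expectation. Since $\mathbb E\xi_a=\lambda w_a$, the lemma follows. ∎

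The hypothesis holds for $\psi=1-\chi$ whenever $\chi$ is real, smooth and compactly supported, with $\chi(0)=1$. Indeed, take $b=1$ and write $e^\tau\chi(\tau)=\int e^{-\mathrm i\omega\tau}\nu(\omega)\,d\omega$. For equal weights $w_a=1/r$, the statistic $T_\psi$ is the rank-weighted average
$$
\sum_q\big[\psi(q/r)-\psi((q-1)/r)\big]\,u_{[q]}.
$$
Lemma 1 bounds its complexity by $O(1/r)\sum_a\widehat{\mathfrak R}_n(\mathcal H_a)$. Applying (F2) to it directly gives only the factor $O(1/\sqrt r)$.

**Lemma 2.** *Let $\mathcal H$ and $\mathcal H_a$, $a\in I$, be classes of $[0,L]$-valued functions. Suppose that for each $h\in\mathcal H$ there are $h_a\in\mathcal H_a$ such that, at every point $z$,*
$$
h_a(z)\le h(z)\ \text{ for all }a,\qquad\sum_{a:\,h_a(z)=h(z)}w_a\ge1 .
$$
*Then $\widehat{\mathfrak R}_n(\mathcal H)\le2\sqrt2\,\pi\sum_aw_a\widehat{\mathfrak R}_n(\mathcal H_a)$.*

*Proof.* We use Bohman's kernel [2]. Let $\gamma(\tau)=\sqrt2\cos(\pi\tau)$ for $|\tau|\le1/2$, and $\gamma(\tau)=0$ elsewhere. Put
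$$
\nu(\omega)=\frac1{2\pi}\Big|\int\gamma(\tau)e^{-\mathrm i\omega\tau}d\tau\Big|^2 .
$$
Plancherel's theorem gives
$$
\int\nu=\|\gamma\|_2^2=1,\qquad\int\omega^2\nu=\|\gamma'\|_2^2=\pi^2,\qquad\int e^{-\mathrm i\omega\tau}\nu(\omega)\,d\omega=\int\gamma(\sigma)\gamma(\sigma+\tau)\,d\sigma .
$$
The last integral vanishes for $\tau\ge1$. With $b=\pi$, the function $\psi$ of Lemma 1 therefore satisfies $\psi(0)=0$, $\psi=1$ on $[1,\infty)$ and $C_\psi=2\sqrt2\,\pi$.

Let $u=(h_a(z))_a$. By assumption, $N_u(\theta)\ge1$ for $\theta<h(z)$ and $N_u(\theta)=0$ for $\theta\ge h(z)$. Hence $T_\psi(u)=h(z)$, and Lemma 1 applies. ∎

The next lemma shows that the competitors cannot cancel the complexity of the true-class scores.

**Lemma 3.** *For every sample and every nonempty $A\subseteq\mathcal Y$, we have $\hat o(A)\le\hat\rho(A)$.*

*Proof.* Fix $\eta>0$. For each $j\in A$ choose $f_j^\varepsilon\in\mathcal F_j$ that maximizes $\frac1n\sum_{i:y_i=j}\varepsilon_if_j(x_i)$ to within $\eta$ and depends only on the signs $(\varepsilon_i)_{i:y_i=j}$.

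The quantity $\max_{j\in A\setminus\{y_i\}}f_j^\varepsilon(x_i)$ then does not depend on $\varepsilon_i$, so its product with $\varepsilon_i$ has mean zero. Therefore
$$
\hat\rho(A)\ge\mathbb E_\varepsilon\frac1n\sum_i\varepsilon_i\,m^A_{f^\varepsilon}(z_i)\ge\hat o(A)-|A|\eta .
$$
Letting $\eta\to0$ proves the lemma. ∎

*Proof of Theorem 1.* Let $\mathcal V^A=\{v_f^A:f\in\tilde{\mathcal F}\}$. The complexity of a class of differences is at most the sum of the two complexities. By Lemma 3,
$$
\widehat{\mathfrak R}_n(\mathcal V^A)\le\hat o(A)+\hat\rho(A)\le2\hat\rho(A).
$$

For $A\subseteq B$ we have $v_f^A\le v_f^B$. Equality holds at $(x,y)$ whenever $A$ contains a maximizer of $f_j(x)$ over $j\in B\setminus\{y\}$, and such sets have total weight at least $1$. If $B=\{y\}$, then $A=B$ and equality is trivial. Lemma 2 now gives
$$
\widehat{\mathfrak R}_n(\mathcal V^B)\le2\sqrt2\,\pi\sum_Aw_A\widehat{\mathfrak R}_n(\mathcal V^A)\le4\sqrt2\,\pi\sum_Aw_A\hat\rho(A).\tag{4}
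$$
Additivity of $\hat o$ and Lemma 3 give
$$
\hat o(B)\le\sum_Aw_A\hat o(A)\le\sum_Aw_A\hat\rho(A).
$$
Since $\hat\rho(B)\le\hat o(B)+\widehat{\mathfrak R}_n(\mathcal V^B)$, inequality (1) follows.

For the risk bound, apply (F3) to the losses $\min\{1,(1-m_f/\delta)_+\}$. By (F1) their complexity is at most $\rho_n(\mathcal Y)/\delta$, which we bound by taking expectations in (1). ∎

Weights too small to cover $\mathcal Y$ still give a guarantee if the classifier may output several labels. Let $m_f^{(r)}(x,y)$ be $f_y(x)$ minus the $r$-th largest of the scores $f_j(x)$, $j\ne y$. If $m_f^{(r)}>0$, then $y$ is among the $r$ labels with the highest scores. At a fixed margin $\delta$, a direct argument gives the optimal weight for each class.

**Theorem 2.** *Let $1\le s\le r<|\mathcal Y|$ and $\delta,t>0$. With probability at least $1-e^{-2t^2}$, every $f\in\tilde{\mathcal F}$ satisfies*
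$$
P\{m_f^{(r)}\le0\}\le P_n\{m_f^{(s)}\le\delta\}+\frac9\delta\Big(o_n(\mathcal Y)+\frac1{r-s+1}\sum_{j}\mathfrak R_n(\mathcal F_j)\Big)+\frac t{\sqrt n}.
$$

*Proof.* Put $\Delta=r-s+1$ and $\eta=\delta/3$. For an integer $q$, let $\sigma_q(u)=\min\{1,(u/\eta-q)_+\}$. Define
$$
S_q=\sum_{j\ne y}\sigma_q(f_j(x)),\qquad\ell_f(x,y)=\max_{-1\le q\le L/\eta}\ \min\Big\{1-\sigma_{q+2}(f_y(x)),\ \frac{(S_q-s+1)_+}{\Delta}\Big\}.
$$
This loss takes values in $[0,1]$.

Suppose that $m_f^{(r)}\le0$, and choose $q$ with $(q+1)\eta\le f_y(x)<(q+2)\eta$. Then $\sigma_{q+2}(f_y(x))=0$ and $S_q\ge r$, so $\ell_f=1$.

Suppose that $\ell_f>0$. Then for some $q$ we have $f_y(x)<(q+3)\eta$ and $S_q>s-1$. At least $s$ competitors thus exceed $q\eta$, so $m_f^{(s)}<\delta$. We have shown that
$$
\mathbb 1[m_f^{(r)}\le0]\le\ell_f\le\mathbb 1[m_f^{(s)}\le\delta].
$$

The loss is a $1$-Lipschitz function of the vector $\big(\sigma_{q+2}(f_y(x)),\,S_q/\Delta\big)_q$. By the first inequality of (F2),
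$$
\frac n{\sqrt2}\,\widehat{\mathfrak R}_n(\{\ell_f\})\le\mathbb E\sup_f\sum_{i,q}\varepsilon_{iq}\sigma_{q+2}(f_{y_i}(x_i))+\frac1\Delta\sum_j\mathbb E\sup_{f_j}\sum_{i:y_i\ne j}\sum_q\varepsilon'_{iq}\sigma_q(f_j(x_i)).
$$
The functions $\sigma_q$ vary on non-overlapping intervals, so every signed sum $\sum_q\pm\sigma_q$ is $1/\eta$-Lipschitz. Multiply all signs with index $i$ by a fresh sign $\varepsilon_i$, which preserves their joint law. Condition on the old signs and apply (F1) to each supremum. This gives
$$
\widehat{\mathfrak R}_n(\{\ell_f\})\le\frac{3\sqrt2}{\delta}\Big(\hat o(\mathcal Y)+\frac1\Delta\sum_j\widehat{\mathfrak R}_n(\mathcal F_j)\Big).
$$
The theorem follows from (F3), since $6\sqrt2<9$. ∎

We now prove that these bounds are tight. As in [13], one extra label carries all the data. Let $K=\{1,\dots,k\}$ and $\mathcal Y=\{0\}\cup K$, and let $\mathcal F_0$ contain only the constant $1/2$. For a vector $p$, write $p(A)=\sum_{j\in A}p_j$. We need a standard consequence of linear programming duality (compare [4]).

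**Lemma 4.** *Let $g$ be fractionally subadditive on the nonempty subsets of $K$. There are vectors $p^B\in[0,\infty)^B$, for $\emptyset\ne B\subseteq K$, such that $g(A)=\max_{B\supseteq A}p^B(A)$ for all $A$.*

*Proof.* The minimum of $\sum_Aw_Ag(A)$ over the fractional covers of $B$ equals $g(B)$. An optimal dual solution $p^B$ therefore satisfies $p^B(B)=g(B)$ and $p^B(A)\le g(A)$ for all $A\subseteq B$. ∎

**Theorem 3.** *Let $g$ be fractionally subadditive on the nonempty subsets of $K$, and let $\eta>0$. There are a finite set $\mathcal X$, a distribution $P$ on $\mathcal X\times\{0\}$, classes $\mathcal F_1,\dots,\mathcal F_k$ of $\{0,1\}$-valued functions and a number $\Lambda>0$, all independent of $n$, such that for all large $n$*
$$
\Big|\frac{\sqrt n}{\Lambda}\,\rho_n(A)-g(A)\Big|\le\eta\qquad\text{for every nonempty }A\subseteq K.
$$
*Moreover, for all large $n$ and all $0<\delta<1/2$,*
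$$
\mathbb E\sup_{f\in\tilde{\mathcal F}}\big[P\{m_f\le0\}-P_n\{m_f\le\delta\}\big]\ge(g(K)-\eta)\frac{\Lambda}{\sqrt n}.\tag{5}
$$

*Proof.* Take the vectors $p^B$ of Lemma 4 and a large integer $d$. Let $\mathcal X$ be a disjoint union of blocks $X_{B,j}$, for $j\in B\subseteq K$, with $|X_{B,j}|=\lfloor dp_j^B\rfloor+1$. For $A\subseteq B$ write
$$
X_{B,A}=\bigcup_{j\in A}X_{B,j},\qquad X_B=X_{B,B}.
$$
Put $D=|\mathcal X|$, so that $D=O(d)$ for fixed $g$. Let $P$ be uniform on $\mathcal X\times\{0\}$, and let $\Lambda=d/\sqrt{2\pi D}$.

A function in $\mathcal F_j$ is specified by a set $B\ni j$, called its type, and by arbitrary values in $\{0,1\}$ on $X_{B,j}$. It equals $0$ on the rest of $X_B$ and $1$ outside $X_B$.

Consider $\max_{j\in A}f_j$. If all the $f_j$ have the same type $B$, then $B\supseteq A$ and the maximum is
$$
\mathbb 1_{\mathcal X\setminus X_B}+\mathbb 1_E,\qquad E\subseteq X_{B,A}.\tag{6}
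$$
Every such pair $B,E$ occurs. If two types differ, the maximum is identically $1$, which is (6) with $B=A$ and $E=X_A$. Thus $\mathcal V^A$ consists exactly of the functions (6). Also $m_f^A=-v_f^A$, because the label is always $0$.

Put $Z_x=\sqrt{D/n}\,\sum_i\varepsilon_i\mathbb 1[x_i=x]$. Maximizing over $E$ gives
$$
\sqrt{nD}\,\rho_n(A)=\mathbb E\max_{B\supseteq A}U_B(Z),\qquad U_B(Z)=\sum_{x\notin X_B}Z_x+\sum_{x\in X_{B,A}}(Z_x)_+ .
$$
The vector $Z$ has identity covariance and converges in law to a standard Gaussian vector $G$. The maximum is Lipschitz in $Z$, so its expectation converges as well.

Each $U_B(G)$ has mean $|X_{B,A}|/\sqrt{2\pi}$ and variance at most $D$. There are at most $2^k$ sets $B$, so
$$
0\le\mathbb E\max_{B\supseteq A}U_B(G)-\max_{B\supseteq A}\frac{|X_{B,A}|}{\sqrt{2\pi}}\le\sqrt{2^kD}.
$$
By Lemma 4, $\max_{B\supseteq A}|X_{B,A}|$ lies between $dg(A)$ and $dg(A)+k$. Hence
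$$
0\le\lim_{n\to\infty}\frac{\sqrt n}\Lambda\rho_n(A)-g(A)\le\frac{k+\sqrt{2^{k+1}\pi D}}{d}.
$$
The right side is less than $\eta$ for large $d$, which proves the first claim.

For (5), note that $m_f=1/2-v_f^K$. The events $\{m_f\le0\}$ and $\{m_f\le\delta\}$ both equal $\{v_f^K=1\}$. In (6) take $B=K$ and $E=\{x\in X_K:P(x)>P_n(x)\}$. The fixed set $\mathcal X\setminus X_K$ contributes zero in expectation. By the central limit theorem, the left side of (5) is therefore at least
$$
\sum_{x\in X_K}\mathbb E\big(P(x)-P_n(x)\big)_+=(1+o(1))\,|X_K|\sqrt{\frac{1-1/D}{2\pi Dn}} .
$$
If $g(K)=0$, there is nothing more to prove. Otherwise $D\ge|X_K|\ge dg(K)$, and (5) follows for large $d$. ∎

**The characterization.** Given any problem, let $g(B)$ be the minimum of $\sum_Aw_A\rho_n(A)$ over the fractional covers of $B$. Fractional covers compose, so $g$ is fractionally subadditive. Theorem 1 gives
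$$
g\le\rho_n\le19g .
$$
By Theorem 3, every fractionally subadditive $g$ occurs, up to scaling and an arbitrarily small error. This answers the question of the introduction.

**Tightness of Theorem 1.** Let $\mathcal A$ be any family that covers $K$, with budgets $\beta_A>0$. Let $W$ be the minimum of $\sum_Aw_A\beta_A$ over the fractional covers supported on $\mathcal A$. By duality there is $p\ge0$ with $p(K)=W$ and $p(A)\le\beta_A$ on $\mathcal A$.

Apply Theorem 3 to $g(A)=p(A)$. In units of $\Lambda/\sqrt n$, each subproblem in $\mathcal A$ has complexity at most $\beta_A+\eta$, while the deviation (5) is at least $W-\eta$. The label $0$ is covered at no cost, since $\rho_n(\{0\})=0$. So at $\delta=1/4$ the risk bound is optimal up to an absolute constant.

**Tightness of Theorem 2.** Apply Theorem 3 to $g(A)=|A|$. Replace each label of $K$ by $\Delta=r-s+1$ labels with the same scoring class, and add $s-1$ labels whose only score is the constant $1$. When all copies of a label use the same function, both $m_f^{(s)}$ and $m_f^{(r)}$ equal the original margin.

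In the same units, the deviation is at least $k-\eta$, while $o_n(\mathcal Y)=0$ and $\Delta^{-1}\sum_j\mathfrak R_n(\mathcal F_j)\le k(1+\eta)$. Hence the factor $1/(r-s+1)$ has the optimal order.

**The constant in (1).** For $\{0,1\}$-valued scores and sample labels outside $B$, inequality (1) holds with constant $1$. This follows from (F1) and the identity $v_f^B=\min\{1,\sum_Aw_Av_f^A\}$. In that setting the characterization is exact.

In general the constant is at least $5/4$. Take three points with labels $1,3,3$, identify functions with their vectors of values, and let
$$
\mathcal F_1=\{\pm(3,-2,2)\},\qquad\mathcal F_2=\{(1,\pm2,0),\,(-1,0,\pm2)\},\qquad\mathcal F_3=\{(2,0,0)\}.
$$
The partial margins for $\{1,2\}$ are $(2,\pm2,-2)$, $(4,0,-2)$, $(-2,-2,\pm2)$ and $(-4,-2,0)$. Their largest inner product with $\varepsilon$ is $4-2\varepsilon_3$ if $\varepsilon_1=1$, and $4-2\varepsilon_2$ otherwise. So $\hat\rho(\{1,2\})=4/3$, while $\hat\rho(\{3\})=0$.

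After translation by $(2,0,0)$, the full margins include $(3,\pm2,-2)$ and $(-3,-2,\pm2)$. Hence $\hat\rho(\{1,2,3\})\ge5/3$.

## 3 Related works and discussion

**Rademacher complexity bounds.** The basic structural result is that the complexity of a maximum is at most the sum of the complexities [7]. To use it with overlapping subproblems, one must first round a fractional cover to an ordinary one. This costs a factor of at most $1+\ln k$ [11], and a loss of that order does occur.

For example, label the classes by the $k=2^d-1$ nonzero vectors of $\mathbb F_2^d$, and let $A_u=\{j:\langle u,j\rangle=1\}$ for $u\ne0$. The weights $2^{1-d}$ form a fractional cover of total weight less than $2$, but every ordinary cover needs $d$ of these sets. If each subproblem has complexity at most $\beta$, Theorem 1 bounds the full complexity by $38\beta$, whereas rounding gives order $\beta\log k$.

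Partial margins come from Maximov and Reshetova [13]. So does the idea of a lower bound with disjoint blocks and a single observed label. Their example realizes an additive set function, and the types in Theorem 3 extend it to all fractionally subadditive ones. Our three-point example shows that, when the scoring classes differ, adding a class can raise $\hat\rho$ by more than that class's own complexity. It does not contradict the final linear bound of [13], which we do not use.

**Vector contraction and lists.** Maurer's inequality [12] is the main external ingredient of our proofs. Lei et al. [10] proved a Gaussian counterpart that treats the true-class score separately, and applied it to the top-$r$ loss of Lapin et al. [9]. For product classes, such Euclidean estimates put the factor $1/\sqrt r$ in front of the sum of the complexities. Theorem 2 gives order $1/r$ for the list error whenever $s\le\lceil r/2\rceil$. Lemma 1 gives the same order for smooth rank-weighted averages.

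| Quantity | From earlier methods | This paper |
|---|---|---|
| Complexity of the maximum, given a fractional cover of weight $W$ by maxima of complexity at most $\beta$ | $O(W\beta\log k)$ [7, 11] | $O(W\beta)$, tight |
| Competitors' term in the top-$r$ risk bound, with all $\mathcal F_j=\mathcal F$ | $O\big(k\,\mathfrak R_n(\mathcal F)/(\delta\sqrt r)\big)$ [10, 12] | $O\big(k\,\mathfrak R_n(\mathcal F)/(\delta r)\big)$, tight |

*Table 1. Distribution-dependent bounds for general scoring classes.*

**Covering number based bounds.** Sublinear dependence on $k$ is available through covering numbers and fat-shattering dimensions [1, 16]. Foster and Rakhlin [6] obtain a factor $\sqrt k$, up to logarithms in $n$. These bounds use the worst-case complexity of the scoring classes, which can be much larger than their complexity on the given sample. They are not comparable with ours, and can be used to estimate the individual terms $\rho_n(A)$.

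**Fractional subadditivity.** Inequality (1) has the form of Shearer's inequality for entropy [3]. Feige [4] identified monotone fractionally subadditive functions with maxima of nonnegative additive functions.

The closest statement to ours is due to Feldman and Vondrák [5, Appendix A]. They showed that Rademacher complexity, as a function of the subset of *sample points*, yields exactly this class of functions. There the process is a sum over the subset. Here the subset of *classes* enters through a pointwise maximum, and the constant $1$ fails for margins.

For binary scores, the argument by averaging and contraction is familiar from the margin theory of voting classifiers [7, 17]. Sampling from a mixture also appears in [17]. We are not aware of an earlier use of Poisson sampling with oscillating rank weights to treat real-valued classes.

## 4 Conclusion

Up to an absolute constant, the Rademacher complexities of partial margin classes are exactly the fractionally subadditive set functions. The best risk bound obtainable from the complexities of a family of subproblems is therefore given by a fractional covering program. For lists, the contribution of the competing classes is inversely proportional to $r-s+1$.

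We have not determined the best constant in (1), which lies between $5/4$ and $1+4\sqrt2\,\pi$. It also remains open whether Lemma 2 holds with constant $1$.
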